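# Calibrating Simulation Models with Few Features: Sharp Limits of Kolmogorov–Smirnov Eligibility Sets under Light-Tailed Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** An eligibility set collects the parameter values of a simulator that cannot be distinguished from real data. For multivariate outputs, Bai et al. (2021) build it by extracting $K$ features and combining their Kolmogorov–Smirnov statistics through a Bonferroni correction. We determine how far better features can improve this scheme when simulation is unlimited. For a Gaussian mean in the $d$-dimensional unit ball and $K\le d$ features fixed in advance, a set of small diameter $\varepsilon$ requires a data size of exact order $d^3\log(2K)/(K^2\varepsilon^2\log(ed/K))$. A confidence ball needs only order $d/\varepsilon^2$. The underlying finite-sample lower bound holds for every smooth simulator with uniformly sub-Gaussian scores. Locally, as the data size grows, the same efficiency loss is exact for each regular simulator with atomless outputs and a sub-Gaussian score, even if the features are designed with knowledge of the true parameter.

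## 1. Introduction

Simulation models are often calibrated from output data alone, and many parameter values may then be compatible with the observations. Bai et al. (2021) propose to report all of them as an *eligibility set*. They map a multivariate output to $K$ real-valued features and run a Kolmogorov–Smirnov (KS) test on each. A parameter is accepted if it passes every test at the Bonferroni level. This aggregation is called SKS.

The scheme is correct for any features fixed in advance, so the remaining concern is conservativeness. Theorem 9 of Bai et al. (2021) bounds the Type II error through the largest KS distance between the true and simulated feature distributions. It takes this distance as given, and the authors note that better feature extractors may exist. We ask how large the distance can be made, and how small the set, when all measurable features are allowed.

The answer depends on the ratio of $K$ to the number $d$ of parameters. Our first results hold at every data size, for $K\le d$ features fixed in advance. Theorem 1 bounds the volume of the eligibility set from below, at some true parameter, for any smooth simulator with uniformly sub-Gaussian scores. Theorem 2 attains this bound with explicit features for a Gaussian mean in the unit ball. With one feature, the data requirement in that model is of order $d^3/\log(ed)$, against order $d$ for a confidence ball.

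Our other results concern one regular simulator near one true parameter, as the data size grows. Here $d$ is the rank of the Fisher information, so over-parametrization is allowed, and the features may depend on the truth. Table 1 shows the factor by which SKS inflates the data requirement relative to a likelihood-based confidence ellipsoid. The middle column is attained by *each* atomless simulator with a sub-Gaussian score (Theorems 4 and 5).

**Table 1.** Local efficiency loss of SKS with the best $K$ features. Constants depend on the confidence level and, in the middle column, on the sub-Gaussian constant.

| Features | Sub-Gaussian score, atomless output (exact order) | Any regular simulator (lower bound) |
|---|---|---|
| $K=1$ | $d^2/\log(ed)$ | $d$ |
| $1\le K\le d$ | $(d/K)^2\log(2K)/\log(ed/K)$ | $(d/K)\log(2K)$ |
| $d\le K\le d^2$ | $\log(2K)/\log(eK/d)$ | $\log(2K)/\log(eK/d)$ |

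A single measurable feature can encode the entire output. The loss is therefore caused by the aggregation step, and it remains when the extraction step discards nothing.

### 1.1. Comparisons with Existing Results

First, the eligibility set literature (Bai et al. 2021, 2022) analyzes given features. In approximate Bayesian computation, Li and Fearnhead (2018) show that a summary can be reduced to $d$ dimensions without asymptotic loss. By contrast, SKS with $d$ features still loses a factor $\log d$. Kamath et al. (2025) count the test functions needed to separate a finite list of distributions. Janssen (2000) shows that a goodness-of-fit test has substantial local power only on a finite-dimensional space of alternatives. To our knowledge, no earlier work gives the best resolution of $K$ KS statistics in a given $d$-parameter model.

Second, our problem has a geometric side. For $K>d$, the rate $\sqrt{\log(eK/d)/d}$ that appears below is the classical one for $K$ linear functionals (Carl and Pajor 1988, Gluskin 1989). Barvinok (2014) approximates symmetric convex bodies by polytopes with few vertices. Eisenbrand et al. (2026) obtain the factor $O(\sqrt{d/\log d})$ for zonotopes with polynomially many vertices. A vertex corresponds to a binary feature, and fewer than $d$ binary features have no sensitivity at all in some direction. Our main contribution is the range $K<d$, where each feature must supply a whole curve of functionals.

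The closest result there is Nazarov's inequality between the length of a curve and the inradius of its convex hull (Ghomi and Wenk 2024, Theorem 5.1). It implies the case $K=1$ of Theorem 3(i), a sensitivity of at most $C/d$. We borrow its combination of chaining and Šidák's inequality. For sub-Gaussian scores we improve the bound to $C\sqrt{\log(ed)}/d^{3/2}$, extend it to $K$ features, and attain it when outputs are atomless. Our finite-sample bound involves nonlinear functions of the parameter, and for it we adapt the entropy method of discrepancy theory (Beck 1981, Spencer 1985).

Our results have limitations. We do not optimize constants, and we do not cover features trained on the same data that are tested. Outside the Gaussian example, our matching features use the true score, so they serve as a benchmark and not as a black-box algorithm.

## 2. Calibration Framework

Let $\{P^\theta:\theta\in\Theta\}$ be output distributions on a Euclidean space, and let $X_1,\dots,X_N$ be i.i.d. from $P^{\theta_0}$. A feature is any real-valued Borel function of the output. Given $f=(f_1,\dots,f_K)$, let $F_k^\theta$ be the distribution function of $f_k$ under $P^\theta$, and let $F_{N,k}$ be its empirical distribution function in the data.

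Fix $\alpha\in(0,1/4)$. The SKS eligibility set is
$$
\mathcal E=\Big\{\theta\in\Theta:\max_{k\le K}\|F_k^\theta-F_{N,k}\|_\infty\le \frac q{\sqrt N}\Big\},\qquad q=\sqrt{\tfrac12\log(2K/\alpha)}>1. \tag{1}
$$
This is the two-sample rule of Bai et al. (2021, 2022) with an infinite simulation size. It contains $\theta_0$ with probability at least $1-\alpha$ by the inequality of Massart (1990).

The *volume radius* of a set in $\mathbb R^d$ is the radius of a ball with the same volume. It is at most half the diameter of the set. Our rates use two increasing functions:
$$
a(x)=\sqrt x,\quad b(x)=x\sqrt{\log(e/x)}\quad(0<x\le1),\qquad a(x)=b(x)=\sqrt{\log(ex)}\quad(x\ge1),
$$
with $a(0)=b(0)=0$. A random vector $S$ is *$L$-sub-Gaussian* if $E\exp(\langle h,S\rangle^2/L^2)\le2$ for all unit vectors $h$. We write $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ depend at most on $\alpha$, unless a subscript indicates otherwise. All proofs are in the Supplementary Materials.

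## 3. Finite-Sample Limits of Feature Extraction

For $1\le K\le d$, define
$$
\rho_N=\frac{q}{b(K/d)}\sqrt{\frac dN}=\frac{d^{3/2}}{K}\sqrt{\frac{\log(2K/\alpha)}{2N\log(ed/K)}} .
$$

### 3.1. A Lower Bound for All Features

**Assumption 1.** $\Theta\subset\mathbb R^d$ contains a closed ball $\mathbb B$ of radius $1/L$. For every bounded Borel $\varphi$, the map $\theta\mapsto E_\theta\varphi$ is continuously differentiable on $\mathbb B$ with gradient $E_\theta[\varphi S_\theta]$, where the score $S_\theta$ is $L$-sub-Gaussian under $P^\theta$.

**Theorem 1.** *Suppose that Assumption 1 holds. For any $N\ge1$, any $1\le K\le d$ and any $K$ features, there is $\theta_0\in\mathbb B$ such that, with probability at least $1-3\alpha$, the volume radius of $\mathcal E\cap\mathbb B$ is at least $(c/L)\min\{1,\rho_N\}$.*

Theorem 1 places no restriction on the form or complexity of the features. Since it bounds the volume, the conservativeness cannot be attributed to a long but negligibly thin set. If $L$ is of constant order, the worst-case volume radius stays of constant order until $N$ reaches $d^3/K^2$, up to logarithms.

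### 3.2. Attaining the Bound: An Elementary Case

Let $P^\theta=\mathcal N(\theta,I_d)$, and let $\Theta$ be the unit ball. Assumption 1 holds with $L=2$. Split the coordinates into $K$ blocks of size $\lfloor d/K\rfloor$ or $\lceil d/K\rceil$, and set
$$
f_k(x)=j\cdot\operatorname{sign}(x_j),\quad\text{where $j$ maximizes $|x_j|$ within block $k$.} \tag{2}
$$
The same partition is used in cross-polytope hashing (Andoni et al. 2015).

**Theorem 2.** *In this Gaussian model, let $1\le K\le d$ and use the features (2). For every $N\ge1$ and $\theta_0\in\Theta$, with probability at least $1-\alpha$, the set $\mathcal E$ contains $\theta_0$ and has diameter at most $C\rho_N$.*

The two theorems together determine the data requirement.

**Corollary 1.** *In the same model, let $1\le K\le d$ and $0<\varepsilon<c$. Let $N^*$ be the smallest data size for which some $K$ features give $\operatorname{diam}\mathcal E\le\varepsilon$ with probability at least $1-\alpha$ at every $\theta_0\in\Theta$. Then, up to constants depending only on $\alpha$,*
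$$
N^*\asymp\frac{d^3\log(2K)}{K^2\,\varepsilon^2\log(ed/K)} .
$$

The confidence ball around the sample mean needs only $O(d/\varepsilon^2)$ observations. That ball is the ellipsoidal sample mean aggregation of Bai et al. (2021), applied to the $d$ coordinates with known covariance. In this model it therefore needs less data than SKS with any $K\le d$ features, by a factor of order at least $\log d$.

## 4. Best Features for a Given Simulator

Theorem 1 selects the true parameter after the features. We now fix the true parameter first and allow the features to depend on it. The parameter space may have any finite dimension. Write $P=P^{\theta_0}$, and let $E$ denote expectation under $P$.

**Assumption 2.** There are a matrix $J$ and an $\mathbb R^d$-valued function $S$ of the output, with $ES=0$ and $ESS^\top=I_d$, such that $\theta_0+Jh\in\Theta$ for small $h\in\mathbb R^d$ and
$$
\sup_A\big|P^{\theta_0+Jh}(A)-P(A)-E[\langle h,S\rangle 1_A]\big|=o(|h|)\quad\text{as }h\to0 .
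$$

We call such a simulator *regular*. The assumption holds under differentiability in quadratic mean at an interior point where the Fisher information $\mathcal I$ has rank $d$: choose $J$ with $J^\top\mathcal IJ=I_d$. We study the local eligibility set
$$
\mathcal H_N=\{h\in\mathbb R^d:\ |h|\le N^{1/4},\ \theta_0+Jh/\sqrt N\in\mathcal E\}.
$$
In these coordinates, the usual likelihood-based confidence ellipsoid has radius of order $\sqrt d$.

### 4.1. Limits of Feature Aggregation

Define the first-order SKS distance and the *sensitivity* of the features by
$$
\|h\|_f=\max_{k\le K}\sup_y\big|E[\langle h,S\rangle1\{f_k\le y\}]\big|,\qquad \kappa(f)=\min_{|h|=1}\|h\|_f . \tag{3}
$$

**Theorem 3.** *Suppose that Assumption 2 holds. For any $K\ge1$ and any $K$ features:*

*(i) $\kappa(f)\le C\,a(K/d)/\sqrt d$.*

*(ii) If $S$ is $L$-sub-Gaussian, then $\kappa(f)\le CL\,b(K/d)/\sqrt d$.*

*(iii) The bound in (ii) remains true if each term in (3) is divided by $\sqrt{F_k^{\theta_0}(y)(1-F_k^{\theta_0}(y))}$, with $0/0=0$.*

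Theorem 3 involves no critical value, so the polynomial loss is not an effect of the Bonferroni correction. Part (iii) shows that standardizing the KS statistic to emphasize the tails does not lift the limit either. The next result passes from sensitivity to the random set and includes the Bonferroni factor.

**Theorem 4.** *Suppose that Assumption 2 holds and $1\le K\le d^2$. There is $N_0$, not depending on the features, such that the following holds for all $N\ge N_0$ and all $K$ features. With probability at least $1-3\alpha$, $\mathcal H_N$ contains a convex set of volume radius at least*
$$
\frac{c\,q\sqrt d}{a(K/d)} .
$$
*If $S$ is $L$-sub-Gaussian, the same holds with $L\,b(K/d)$ in place of $a(K/d)$.*

Because $N_0$ is uniform, the features may change with $N$. By conditioning, they may also be trained on any sample independent of $X_1,\dots,X_N$, including an arbitrarily large sample from the truth.

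### 4.2. Matching Feature Extraction

**Theorem 5.** *Suppose that Assumption 2 holds, $P$ has no atoms, and $E\langle h,S\rangle^4\le\Lambda$ for all unit $h$. For each $1\le K\le d^2$, there are $K$ features with*
$$
\kappa(f)\ge c_\Lambda\, b(K/d)/\sqrt d .
$$
*For these features and all large $N$, with probability at least $1-\alpha$,*
$$
0\in\mathcal H_N\subset\{h:|h|\le C_\Lambda\, q\sqrt d/b(K/d)\}.
$$

The construction applies (2) to random projections of the score. It requires no independence among the coordinates of $S$.

An $L$-sub-Gaussian score satisfies the moment condition with $\Lambda=2L^4$. Theorems 4 and 5 thus match for each such simulator with atomless outputs. Squaring the radius and dividing by $d$ gives Table 1. In particular, within $K\le d^2$ and for fixed $L$, the loss stays bounded as $d$ grows exactly when $K\ge d^{1+\delta}$ eventually, for some $\delta>0$.

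### 4.3. Simulators without Light Tails

**Proposition 1.** *Let $1\le K\le d$.*

*(i) For the family of all distributions on $d+1$ points, at the uniform distribution, there are $K$ features with $\kappa(f)\ge\sqrt K/(12d)$.*

*(ii) Under Assumption 2 with $P$ atomless, there are $K$ features such that $\|h\|_f\ge K\,E|\langle h,S\rangle|/(60\,d^{3/2})$ for all $h$.*

Part (i) shows that Theorem 3(i) is sharp for $K\le d$, so the stronger limit in Theorem 3(ii) needs a tail condition. Part (ii) is a direct consequence of Barvinok (2014). Since $E|\langle h,S\rangle|/2$ is the first-order total variation distance, no atomless regular simulator is harder than the Gaussian one in that distance by more than a factor $C\sqrt{\log(ed/K)}$. We do not know whether this last factor can be removed.

# Supplementary Materials

## EC.1. Preliminaries

We use the following known results.

- **Massart (1990).** For any distribution function $F$ and its empirical version $F_N$, $\mathbb P(\sqrt N\|F_N-F\|_\infty>t)\le2e^{-2t^2}$.
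- **Šidák (1967).** The standard Gaussian measure of a countable intersection of slabs $\{h:|\langle h,v\rangle|\le\tau\}$ is at least the product of their measures.
- **Poincaré inequality.** If $\theta$ is uniform on a cube of side $s$ and $g$ is continuously differentiable, then $\operatorname{Var}g(\theta)\le s^2\,\mathbb E|\nabla g(\theta)|^2$.
- **Dvoretzky, Wald and Wolfowitz (1951).** Let $P$ be atomless and $S$ integrable. For finitely many measurable $\varphi_j\ge0$ with sum $1$, there is a measurable partition $(A_j)$ with $E[S1_{A_j}]=E[S\varphi_j]$ for all $j$.
- **Symmetrization and contraction** (Ledoux and Talagrand 1991). For i.i.d. random vectors $y_1,\dots,y_m$ and a 1-Lipschitz $\psi$ with $\psi(0)=0$,
$$
\mathbb E\sup_{|h|=1}\Big|\sum_i\big(\psi(\langle h,y_i\rangle)-\mathbb E\psi(\langle h,y_i\rangle)\big)\Big|\le4\sqrt{m\,\mathbb E|y_1|^2}. \tag{EC.1}
$$

**Rate functions and volume.** We have $b\le a$, and both $a(x)/x$ and $b(x)/x$ are nonincreasing. For $\lambda,p\in(0,1]$,
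$$
b(\lambda p)\le b(\lambda)b(p),\qquad b(\lambda)\le\min\{\lambda^{1/2},2\lambda^{7/8}\}. \tag{EC.2}
$$
The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence a set with volume at least $e^{-Cd}$ has volume radius at least $c\sqrt d$. The same holds for a set with standard Gaussian measure at least $e^{-Cd}$.

**Small events.** Let $0\le\varphi\le1$ and $E\varphi=p>0$. If $S$ is $L$-sub-Gaussian, Jensen's inequality under $\varphi\,dP/p$ gives $\exp\{(E[\varphi\langle h,S\rangle])^2/(pL)^2\}\le2/p$ for unit $h$. If $ESS^\top=I_d$, we can instead use Cauchy–Schwarz. These give, respectively,
$$
|E[\varphi S]|\le L\,b(p),\qquad |E[\varphi S]|\le a(p). \tag{EC.3}
$$

**Quantile scale.** Let $F$ be the distribution function of $f_k$ under a reference law, and let $U$ be an independent uniform variable on $[0,1]$. Then $V=F(f_k-)+U\{F(f_k)-F(f_k-)\}$ is uniform. The event $\{f_k\le y\}$ is contained in $\{V\le F(y)\}$ and has the same probability. Put $\varphi_{k,t}(x)=\mathbb P(V\le t\mid X=x)$. These functions take values in $[0,1]$, increase in $t$, and have mean $t$. Moreover, $\varphi_{k,F(y)}=1\{f_k\le y\}$ almost surely under the reference law.

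**Slack in the tests.** Let $T_k=\sqrt N\|F_{N,k}-F_k^{\theta_0}\|_\infty$, and define
$$
B=\{k:T_k>7q/8\},\qquad \Omega_0=\{\max_kT_k\le q-1/(8q)\}.
$$
Massart's inequality and $2Ke^{-2q^2}=\alpha$ give
$$
\mathbb P(\Omega_0^c)\le e^{1/2}\alpha\le2\alpha,\qquad \mathbb P(k\in B)\le2e^{-3q^2/2}. \tag{EC.4}
$$
On $\Omega_0$, the triangle inequality shows that $\theta$ is eligible whenever
$$
\sqrt N\|F_k^\theta-F_k^{\theta_0}\|_\infty\le
\begin{cases}q/8,&k\notin B,\\ 1/(8q),&k\in B.\end{cases} \tag{EC.5}
$$

The next lemma distributes an error budget over dyadic levels. Level $j\ge1$ consists of the $2^j$ dyadic subintervals of $[0,1]$ of length $2^{-j}$.

**Lemma EC.1.** *Let $(w,\ell)$ be $(a,3)$ or $(b,3/2)$. For each $x\in(0,1]$, there are $\tau_j=\tau_j(x)>0$ with*
$$
\sum_{j\ge1}\tau_j\le C_1w(x),\qquad \sum_{j\ge1}2^j\log\Big(1+\big(w(2^{-j})/\tau_j\big)^\ell\Big)\le\frac Cx .
$$

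*Proof.* Choose the integer $j_0\ge0$ with $2^{-j_0}\le x<2^{1-j_0}$, and set $\tau_j=2^{-|j-j_0|/8}w(x)$. The first bound is immediate.

For $j=j_0+i$ with $i\ge0$, we have $a(2^{-j})\le2^{-i/2}a(x)$ and, by (EC.2), $b(2^{-j})\le2\cdot2^{-7i/8}b(x)$. In both cases $(w(2^{-j})/\tau_j)^\ell\le C2^{-9i/8}$. The $j$th summand is thus at most $C2^{j_0}2^{-i/8}$.

For $j=j_0-i$, we have $w(2^{-j})\le2^iw(x)$, so the summand is at most $C2^{j_0}2^{-i}(1+i)$. Sum over $i$ and use $2^{j_0}<2/x$. ∎

## EC.2. Proofs of Theorems

### Proof of Theorem 1

Rescaling the parameter reduces the claim to $L=1$. We encode the parameter with entropy $O(d)$, in such a way that all parameters sharing the code of the truth are eligible.

Set
$$
x_1=\frac Kd,\qquad x_2=\frac{x_1}{q^4},\qquad s=\min\Big\{\frac{c_0}{\sqrt d},\ \frac{q}{8(C_1+1)b(x_1)\sqrt N}\Big\},
$$
where $c_0\le1$ is chosen below. Let $Q\subset\mathbb B$ be a cube of side $s$. Draw $\theta_0$ uniformly from $Q$, and then draw the data from $P^{\theta_0}$.

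Construct $\varphi_{k,t}$ using the mixture $\bar P=\mathbb EP^{\theta_0}$ as the reference law. By continuity in $\theta$, every $\bar P$-null set is $P^\theta$-null for all $\theta\in Q$. For a dyadic interval $I=[t,t']$, put
$$
Y_{k,I}(\theta)=E_\theta[\varphi_{k,t'}-\varphi_{k,t}].
$$
Let $\eta=sx_2$ and $j^*=\lceil\log_2(9K/(\alpha\eta^2))\rceil$. Then $\log(e2^{j^*})\le C\log(ed/s)$. The function $s^2\log(ed/s)$ increases on $(0,1]$, so a sufficiently small $c_0=c_0(\alpha)$ ensures
$$
s^2\log(e2^{j^*})\le1/2. \tag{EC.6}
$$

*Step 1: variances.* Let $I$ have length $p=2^{-j}$ with $j\le j^*$, and let $Y=Y_{k,I}(\theta_0)$, so that $\mathbb EY=p$. Considering $Y\le p$ and $Y>p$ separately gives $b(Y)^2\le b(p)^2+Y^2\log(e/p)$. By the Poincaré inequality and (EC.3),
$$
\operatorname{Var}Y\le s^2\,\mathbb E\,b(Y)^2\le2s^2b(p)^2+s^2\log(e/p)\operatorname{Var}Y .
$$
With (EC.6), this yields
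$$
\operatorname{Var}Y\le4s^2b(p)^2,\qquad \mathbb EY^2\le3p^2. \tag{EC.7}
$$
Let $\Omega_1$ be the event that $Y_{k,I}(\theta_0)\le\eta$ for all $k$ and all $I$ at level $j^*$. Then $\mathbb P(\Omega_1^c)\le3K2^{-j^*}/\eta^2\le\alpha/3$.

*Step 2: codes.* For $i\in\{1,2\}$, let $Z_{k,i}(\theta)$ list the nearest integers to
$$
\frac{Y_{k,I}(\theta)-2^{-j}}{s\,\tau_j(x_i)}
$$
over all intervals $I$ at levels $j\le j^*$. Here $\tau_j$ comes from Lemma EC.1 with $w=b$.

Write $\lambda=b(2^{-j})/\tau_j(x_i)$. Rounding at most doubles an absolute value. Hence, by (EC.7), an entry $z$ of $Z_{k,i}(\theta_0)$ at level $j$ satisfies $\mathbb E|z|\le\mathbb Ez^2\le16\lambda^2$.

A nonnegative integer variable with mean at most $v$ has entropy at most that of the geometric law, $\log(1+v)+v\log(1+1/v)$. Enumerating the integers as $0,1,-1,2,\dots$, we apply this with $v=32\lambda^2$. The entropy of $z$ is therefore at most $C\log(1+\lambda^{3/2})$. Subadditivity of the entropy $H$ and Lemma EC.1 give
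$$
H(Z_{k,i}(\theta_0))\le C/x_i. \tag{EC.8}
$$

Suppose that $\theta\in Q$ and $Z_{k,i}(\theta)=Z_{k,i}(\theta_0)$. For a multiple $t<1$ of $2^{-j^*}$, the interval $[0,t]$ splits into at most one dyadic interval per level. Hence
$$
|E_\theta\varphi_{k,t}-E_{\theta_0}\varphi_{k,t}|\le C_1s\,b(x_i).
$$
At $t=1$ the difference is zero. On $\Omega_1$, monotonicity in $t$ extends the bound to all $t$, with an additional error $\eta\le s\,b(x_i)$. Thus
$$
\|F_k^\theta-F_k^{\theta_0}\|_\infty\le(C_1+1)s\,b(x_i). \tag{EC.9}
$$
The right side is at most $q/(8\sqrt N)$ for $i=1$. Since $b(x_2)\le q^{-2}b(x_1)$ by (EC.2), it is at most $1/(8q\sqrt N)$ for $i=2$.

*Step 3: volume.* Form the record
$$
Z=\Big(B,\ (Z_{k,1}(\theta_0))_{k\le K},\ (Z_{k,2}(\theta_0))_{k\in B}\Big).
$$
Let $Q(Z)$ be the set of $\theta\in Q$ that share all the codes in the record. By (EC.5) and (EC.9), $Q(Z)\subset\mathcal E$ on $\Omega_0\cap\Omega_1$.

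Let $\pi_{k,i}$ be the mass function of $Z_{k,i}(\theta_0)$. The product $2^{-K}\prod_k\pi_{k,1}\prod_{k\in B}\pi_{k,2}$ is a probability mass function on records. By Gibbs' inequality, $H(Z)$ is at most the expected negative logarithm of this product. Each code is a function of $\theta_0$, and (EC.4) holds conditionally on $\theta_0$. Consequently,
$$
H(Z)\le K\log2+\sum_kH(Z_{k,1}(\theta_0))+2e^{-3q^2/2}\sum_kH(Z_{k,2}(\theta_0)).
$$
By (EC.8), this is at most $Cd(1+q^4e^{-3q^2/2})\le C'd$.

Let $\pi$ be the mass function of $Z$. Markov's inequality gives $\pi(Z)\ge e^{-3C'd/\alpha}$ with probability at least $1-\alpha/3$. For every possible record $z$, the event $Z=z$ implies $\theta_0\in Q(z)$, so $\operatorname{vol}Q(z)\ge s^d\pi(z)$.

Altogether, with probability at least $1-3\alpha$, the volume radius of $\mathcal E\cap\mathbb B$ is at least $cs\sqrt d\ge c'\min\{1,\rho_N\}$. This probability is an average over $\theta_0$, so the bound holds for some fixed $\theta_0\in Q$. ∎

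### Proof of Theorem 2

For $z\in\mathbb R^M$, define
$$
\chi_j(z)=\operatorname{sign}(z_j)\,1\{|z_j|>|z_i|\text{ for all }i\ne j\}.
$$
Let $\xi\sim\mathcal N(0,I_M)$. Symmetry and the standard bound $\mathbb E\|\xi\|_\infty\ge c\sqrt{\log(eM)}$ give
$$
\mathbb E[\chi(\xi)\xi^\top]=\mu_MI_M,\qquad \mu_M=\mathbb E\|\xi\|_\infty/M\ge c\,b(1/M). \tag{EC.10}
$$
Put $G(v)=\mathbb E\|v+\xi\|_\infty$. Then $\nabla G(v)=\mathbb E\chi(v+\xi)$ and $\nabla^2G(0)=\mu_MI_M$. We claim that
$$
\nabla^2G(v)\succeq e^{-|v|^2/2}\mu_MI_M. \tag{EC.11}
$$

To see this, let $g$ be the convolution of $\|\cdot\|_\infty$ with a centered Gaussian density of small variance. Its Hessian is even and positive semidefinite. A change of measure gives
$$
\mathbb E\nabla^2g(v+\xi)=e^{-|v|^2/2}\,\mathbb E[\nabla^2g(\xi)\cosh\langle v,\xi\rangle]\succeq e^{-|v|^2/2}\,\mathbb E\nabla^2g(\xi).
$$
As the variance tends to zero, $g\to\|\cdot\|_\infty$ uniformly. The identity $\mathbb E\nabla^2g(v+\xi)=\mathbb E[g(v+\xi)(\xi\xi^\top-I_M)]$ lets us pass to the limit, which proves (EC.11).

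It follows that $|\nabla G(v)-\nabla G(v')|\ge e^{-1/2}\mu_M|v-v'|$ on the unit ball. Apply this to each block of $\theta,\theta'\in\Theta$. Every block has size $M\le2d/K$, so $\mu_M\ge c\,b(K/d)$. Summing squares over the blocks, one of the $d$ partial derivatives changes by at least $c\,b(K/d)|\theta-\theta'|/\sqrt d$.

Each partial derivative has the form $P^\theta(f_k=j)-P^\theta(f_k=-j)$, a signed sum of four values of $F_k^\theta$. Therefore
$$
\max_k\|F_k^\theta-F_k^{\theta'}\|_\infty\ge c\,b(K/d)\,|\theta-\theta'|/\sqrt d .
$$
For two eligible parameters, the left side is at most $2q/\sqrt N$. This proves the diameter bound. Coverage was noted after (1). ∎

### Proof of Corollary 1

Theorem 2 gives the upper bound on $N^*$. Conversely, suppose that some features achieve diameter $\varepsilon$ as required at data size $N$. Since $4\alpha<1$, this event intersects the event of Theorem 1 at the parameter supplied there. Thus $\varepsilon\ge c\min\{1,\rho_N\}$. For $\varepsilon<c$, this forces $\rho_N\le\varepsilon/c$, which rearranges to the lower bound. ∎

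### Proof of Theorem 3

Call the negative logarithm of the standard Gaussian measure of a slab its *cost*.

**Lemma EC.2.** *Let $w\in\{a,b\}$ and $A>0$. Let $\Gamma:[0,1]\to\mathbb R^d$ satisfy $\Gamma(0)=0$ and $|\Gamma(t)-\Gamma(t')|\le A\,w(|t-t'|)$. For each $x>0$, there are countably many slabs, of total cost at most $C/x$, on whose intersection $\sup_t|\langle h,\Gamma(t)\rangle|\le C_2A\,w(x)$.*

*Proof.* For each dyadic interval $[t,t']$ at level $j$, take the slab $|\langle h,\Gamma(t')-\Gamma(t)\rangle|\le A\tau_j$. On the intersection, binary expansion and continuity give $\sup_t|\langle h,\Gamma(t)\rangle|\le A\sum_j\tau_j$. Each slab at level $j$ costs at most $-\log\mathbb P(|\xi_1|\le\lambda_j)$, where $\xi_1$ is standard normal and $\lambda_j=\tau_j/w(2^{-j})$.

If $x\le1$, use Lemma EC.1 and the bound $-\log\mathbb P(|\xi_1|\le\lambda)\le C\log(1+\lambda^{-\ell})$, valid for all $\lambda>0$.

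If $x>1$, take $\tau_j=2^{-j/4}\sqrt2\,w(x)$. Since $w(2^{-j})\le2^{-j/2}$, we have $\lambda_j^2/2\ge2^{j/2}\log(ex)\ge\log x+2^{j/2}$. Each cost is then at most $2e^{-\lambda_j^2/2}$. The total is at most $(2/x)\sum_j2^j\exp(-2^{j/2})\le C/x$. ∎

Use $P$ as the reference law, and put $\Gamma_k(t)=E[S\varphi_{k,t}]$. Then $\Gamma_k(0)=\Gamma_k(1)=0$ and
$$
E[S1\{f_k\le y\}]=\Gamma_k(F_k^{\theta_0}(y)).
$$
Write $\omega=a$ in case (i) and $\omega=Lb$ in case (ii). By (EC.3), $|\Gamma_k(t)-\Gamma_k(t')|\le\omega(|t-t'|)$.

Apply Lemma EC.2 to each $\Gamma_k$ with $x=K/d$. The total cost is at most $Cd$. By Šidák's inequality, the intersection of all the slabs has Gaussian measure at least $e^{-Cd}$. It therefore contains a point with $|h|\ge c\sqrt d$. At this point $\|h\|_f\le C_2\omega(K/d)$, which proves (i) and (ii).

For (iii), consider for each $k$ and each $i\ge1$ the two curves
$$
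t\mapsto2^{i/2}\Gamma_k(2^{-i}t),\qquad t\mapsto2^{i/2}\Gamma_k(1-2^{-i}t).
$$
By (EC.2), they satisfy the hypothesis of Lemma EC.2 with $w=b$ and $A=2L2^{-3i/8}$. Apply the lemma with $x=2^{3i/8}K/d$. The total cost over all $i$ and $k$ is again at most $Cd$. Since $b(x)/x$ is nonincreasing, each resulting bound is at most $CL\,b(K/d)$.

If $\min\{t,1-t\}\in(2^{-i-1},2^{-i}]$, then $\sqrt{t(1-t)}\ge2^{-i/2}/2$. Hence, on the intersection of the slabs,
$$
|\langle h,\Gamma_k(t)\rangle|\le CL\,b(K/d)\sqrt{t(1-t)}\quad\text{for all }k,t .
$$
We conclude as before. ∎

### Proof of Theorem 4

Keep $\Gamma_k$ and $\omega$ from the preceding proof. Set $x_1=K/d$ and $x_2=\min\{x_1,1\}/q^4$, so that $\omega(x_2)\le q^{-2}\omega(x_1)$. Given the data, take the slabs of Lemma EC.2 with $x=x_1$ for every $k$, and also those with $x=x_2$ for $k\in B$. Their total cost is at most $Cd+C|B|/x_2$.

We have $\max\{K,d\}\le d\sqrt K\le d\,e^{q^2}$, because $K\le d^2$. So (EC.4) gives
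$$
\mathbb E|B|/x_2\le2q^4e^{-3q^2/2}\max\{K,d\}\le Cd .
$$
With probability at least $1-\alpha$, the total cost is therefore at most $C_3d$. Choose $C_4$ so that $\{|h|>C_4\sqrt d\}$ has Gaussian measure at most $e^{-C_3d}/2$ for every $d$. Let $W$ be the intersection of the slabs with $\{|h|\le C_4\sqrt d\}$. On this event, Šidák's inequality shows that the convex set $W$ has volume radius at least $c\sqrt d$.

Put $s=q/(16C_2\omega(x_1))$. For $h\in sW$, the quantity $\sup_t|\langle h,\Gamma_k(t)\rangle|$ is at most $q/16$ for all $k$, and at most $1/(16q)$ for $k\in B$.

The set $sW$ lies in a ball whose radius depends on neither $N$ nor the features. By Assumption 2, there is $N_0$ such that, for $N\ge N_0$ and all $h$ in this ball, we have $|h|\le N^{1/4}$ and
$$
\sqrt N\,\big\|F_k^{\theta_0+Jh/\sqrt N}-F_k^{\theta_0}\big\|_\infty\le\sup_t|\langle h,\Gamma_k(t)\rangle|+\frac1{16q}.
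$$
This $N_0$ works for all features, since the remainder in Assumption 2 is uniform over events. As $q>1$, condition (EC.5) holds. Thus $sW\subset\mathcal H_N$ on $\Omega_0$, and the total failure probability is at most $3\alpha$. ∎

### Proof of Proposition 1

We first show how to pack many test functions into few features.

**Lemma EC.3.** *Let $P$ be atomless. For $i=1,\dots,R$, let $\varphi_{i,1},\dots,\varphi_{i,M}$ be measurable functions with $\sum_j|\varphi_{i,j}|\le1$. There are $K$ features such that, for all $h$,*
$$
\|h\|_f\ge\frac{1}{4\lceil R/K\rceil}\max_{i,j}\big|E[\langle h,S\rangle\varphi_{i,j}]\big| .
$$

*Proof.* Assign at most $r=\lceil R/K\rceil$ indices $i$ to each feature. The positive and negative parts $\varphi_{i,j}^\pm/r$ assigned to one feature sum to at most $1$. Add the remainder and apply the Dvoretzky–Wald–Wolfowitz theorem. This gives a partition whose cells satisfy $E[S1_{A_{i,j}^\pm}]=E[S\varphi_{i,j}^\pm]/r$.

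Let the feature label the cells by distinct integers. Each cell is a difference of two sublevel sets, so $|E[\langle h,S\rangle1_{A_{i,j}^\pm}]|\le2\|h\|_f$. Subtracting the two parts proves the claim. ∎

*Part (i).* Let $K_0>K/2$ be the largest power of two not exceeding $K$. Take a Hadamard matrix of order $K_0$. Divide the $d+1$ points into groups of $K_0$, padding the last group with points of mass zero. For $k\le K_0$, let feature $k$ label a point by its group and by the sign in row $k$ at its position within the group. Let the other features be constant.

The numbers $v_i=\langle h,S(i)\rangle/(d+1)$ satisfy $\sum_iv_i^2=|h|^2/(d+1)$. Multiplying each group by the Hadamard matrix produces at most $2d$ numbers in all. Each has absolute value at most $4\|h\|_f$, and their squares sum to $K_0|h|^2/(d+1)$. Hence $\|h\|_f^2\ge K|h|^2/(128d^2)$.

*Part (ii).* Lemma 3.1 of Barvinok (2014) states that a compact set $\mathcal Z\subset\mathbb R^d$ contains at most $4d$ points $z_i$ with
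$$
\max_{z\in\mathcal Z}|\langle h,z\rangle|\le3\sqrt d\,\max_i|\langle h,z_i\rangle|\quad\text{for all }h.
$$
Apply it to the compact set $\mathcal Z=\{E[S\varphi]:|\varphi|\le1\}$, for which the left side is $E|\langle h,S\rangle|$. Then use Lemma EC.3 with $M=1$ and $\lceil4d/K\rceil\le5d/K$. ∎

### Proof of Theorem 5

Hölder's inequality gives $E|\langle h,S\rangle|\ge\Lambda^{-1/2}|h|$. Proposition 1(ii) with one feature therefore proves the sensitivity bound for $d$ below any constant $d_0(\Lambda)$. Assume from now on that $d\ge d_0(\Lambda)$.

We show that random projections make the score behave almost like a Gaussian one, in the spirit of Hall and Li (1993). Uniformity in $h$ then follows from the small-ball method of Koltchinskii and Mendelson (2015).

*Step 1: test functions.* With a large absolute constant $C_0$, choose
$$
\begin{aligned}
M&=\lceil(d/K)^{1/10}\rceil, & R&=\lceil C_0d/M\rceil &&\text{if }K\le d,\\
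M&=1, & R&=\lceil C_0d(K/d)^{1/10}\rceil &&\text{if }d<K\le d^2 .
\end{aligned}
$$
Put $m=RM$. In both cases,
$$
m\ge C_0d,\qquad M^{3/2}m/d\le Cd^{3/20}. \tag{EC.12}
$$
Let $G_1,\dots,G_R$ be independent $M\times d$ standard Gaussian matrices, with rows $g_{i,j}$. Put $u=S/\sqrt{|S|^2+d}$. With $\chi_j$ and $\xi$ as in (EC.10), define the following functions of the output:
$$
\varphi_{i,j}=\mathbb E_\xi\,\chi_j\big(G_iu+\sqrt{1-|u|^2}\,\xi\big).
$$
They satisfy $\sum_j|\varphi_{i,j}|\le1$.

Write $\chi_j(z)=\mu_Mz_j+\zeta_j(z)$. Correspondingly,
$$
E[S\varphi_{i,j}]=\mu_M\Sigma g_{i,j}+e_{i,j},\qquad \Sigma=E\frac{SS^\top}{\sqrt{|S|^2+d}},
$$
where $e_{i,j}$ is the contribution of $\zeta_j$. For unit $h$, Cauchy–Schwarz gives $E[\langle h,S\rangle^2|S|^2]\le\Lambda d$. Jensen's inequality under $\langle h,S\rangle^2dP$ then yields
$$
|\Sigma h|\ge\langle h,\Sigma h\rangle\ge((\Lambda+1)d)^{-1/2}. \tag{EC.13}
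$$

*Step 2: the remainders.* Since $\chi_j$ is odd, (EC.10) shows that $\zeta_j$ has only Hermite components of degree at least three. Also $\mathbb E\zeta_j(\xi)^2\le1$. Thus, for jointly Gaussian standard vectors $\xi,\xi'$ with cross-covariance $\varrho I_M$,
$$
|\mathbb E\,\zeta_j(\xi)\zeta_j(\xi')|\le|\varrho|^3 .
$$
Let $(S',u')$ be an independent copy of $(S,u)$. Given both, the two arguments of $\chi_j$, formed with the same $G_i$ and independent copies of $\xi$, are such a pair with $\varrho=\langle u,u'\rangle$. Moreover, $|\langle u,u'\rangle|\le|\langle S,S'\rangle|/d$ and $E\langle S,S'\rangle^4\le\Lambda E|S|^4\le\Lambda^2d^2$. For unit $h$, Hölder's inequality gives
$$
\mathbb E\langle h,e_{i,j}\rangle^2\le d^{-3}E\big[|\langle h,S\rangle\langle h,S'\rangle|\,|\langle S,S'\rangle|^3\big]\le d^{-3}\Lambda^{1/2}(\Lambda^2d^2)^{3/4}=\Lambda^2d^{-3/2}.
$$
In particular, $\mathbb E|e_{i,j}|^2\le\Lambda^2d^{-1/2}$.

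For fixed $j$, the vectors $e_{i,j}$ are i.i.d. over $i$. Apply (EC.1) with $\psi=|\cdot|$ and sum over $j$ to obtain
$$
\mathbb E\sup_{|h|=1}\sum_{i,j}|\langle h,e_{i,j}\rangle|\le\Lambda\big(md^{-3/4}+4\sqrt{Mm}\,d^{-1/4}\big)\le5\Lambda\sqrt M\,md^{-3/4}.
$$
So, with probability at least $3/4$,
$$
\sup_{|h|=1}\sum_{i,j}|\langle h,e_{i,j}\rangle|\le20\Lambda\sqrt M\,md^{-3/4}. \tag{EC.14}
$$

*Step 3: the linear terms.* Define $t$ by $\mathbb P(|\xi_1|>t+1)=17\sqrt{d/m}$. If $C_0$ is large, then $t\ge1$ and $t\ge c\sqrt{\log(m/d)}$. Apply (EC.1) to the $m$ vectors $g_{i,j}$ with $\psi(z)=\min\{1,(|z|-t)_+\}$. By Markov's inequality, with probability at least $3/4$, every unit vector $y$ satisfies
$$
\#\{(i,j):|\langle y,g_{i,j}\rangle|>t\}\ge\sum_{i,j}\psi(\langle y,g_{i,j}\rangle)\ge17\sqrt{md}-16\sqrt{md}\ge d. \tag{EC.15}
$$

*Step 4: sensitivity.* Fix matrices satisfying (EC.14) and (EC.15). Given a unit $h$, apply (EC.15) to $y=\Sigma h/|\Sigma h|$. By (EC.14), one of the resulting pairs $(i,j)$ has $|\langle h,e_{i,j}\rangle|\le20\Lambda\sqrt M(m/d)d^{-3/4}$. For that pair, (EC.13) gives
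$$
\big|E[\langle h,S\rangle\varphi_{i,j}]\big|\ge\frac{\mu_Mt}{\sqrt{(\Lambda+1)d}}-20\Lambda\sqrt M\,\frac md\,d^{-3/4}.
$$
Since $\mu_M\ge c/M$, (EC.12) shows that the second term is at most $C_\Lambda d^{-1/10}$ times the first. It is thus at most half the first once $d_0(\Lambda)$ is large. Lemma EC.3 now supplies $K$ features with
$$
\kappa(f)\ge\frac{c_\Lambda\,\mu_M\,t}{\lceil R/K\rceil\sqrt d}.
$$
If $K\le d$, then $\lceil R/K\rceil\le Cd/(KM)$ and $M\mu_M\ge c\sqrt{\log(ed/K)}$. If $K>d$, then $\lceil R/K\rceil\le C$, $M=1$, and $t\ge c\sqrt{\log(eK/d)}$. In both cases $\kappa(f)\ge c_\Lambda b(K/d)/\sqrt d$.

*Step 5: the eligibility set.* With probability at least $1-\alpha$, $\theta_0$ is eligible. On this event, take any $h\in\mathcal H_N$. Since $|h|/\sqrt N\le N^{-1/4}$, Assumption 2 and the triangle inequality give, for all large $N$,
$$
\kappa(f)|h|\le\|h\|_f\le2q+\kappa(f)|h|/3 .
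$$
Hence $|h|\le3q/\kappa(f)$, which completes the proof. ∎
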